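# Integrality gaps of the configuration LP by averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Encz, Mastrolilli and Vercesi proved that the configuration LP of the restricted assignment problem has integrality gap 1 on two machines. Their proof passes through three gap-preserving reductions and then treats identical machines separately. We give a direct proof of a few lines, based on the fact that an average is at most a maximum. It leaves the instance unchanged and holds more generally for two unrelated machines. For completeness, we also give short proofs of their other two cases of gap 1: unit processing times and graph balancing on trees.

## 1 Introduction

Let $\mathrm{IP}(I)$ be the optimum of an instance $I$ of a minimization problem, and let $\mathrm{LP}(I)$ be the optimum of a fixed linear relaxation. The *integrality gaps* of the instance and of a class $\mathcal P$ of instances are

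$$
\mathrm{IG}(I):=\frac{\mathrm{IP}(I)}{\mathrm{LP}(I)},\qquad \mathrm{IG}(\mathcal P):=\sup_{I\in\mathcal P}\mathrm{IG}(I).
$$

For makespan minimization, a central relaxation is the *configuration LP* of Bansal and Sviridenko [2]. Its gap is $2$ on unrelated machines [12] and at most $11/6$ for restricted assignment [7]. Three identical machines already give a gap of at least $1024/1023$ [8].

Encz, Mastrolilli and Vercesi [4] study such gaps by transforming instances into more structured ones without decreasing the gap. Their main new exact result is

$$
\mathrm{IG}(P2|\mathcal M_j|C_{\max})=1
$$

[4, Theorem 7], and theirs is the only earlier proof of it that we know. It has four stages [4, Lemmas 30–33]:

1. The jobs confined to the same machine are merged.
2. One of the two merged jobs is cancelled against the other.
3. The last restriction is removed by symmetry.
4. On the resulting identical machines, a configuration of length exactly $\mathrm{LP}$ is found and paired with its complement.

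Each of the first three stages needs a comparison of both optima before and after the change.

We show that the three reductions can be omitted if the configuration is chosen differently. Among the configurations that the LP uses on machine 1, take *the one that saves machine 2 the most time*. Its complement then fits on machine 2. This choice relies neither on symmetry between the machines nor on minimality of the target makespan, which is why it also works for unrelated machines.

The ingredients have precedents. Complementing a configuration, double counting the load, and noting that a confined job lies in every used configuration of its machine all occur in [4, Appendix D.1]. Our Lemma 1 is the usual weak duality computation for the configuration LP, restricted to the support of a solution. Measuring one party's bundle by the other party's values is the cut-and-choose idea of fair division. The closest result there is due to Babaioff, Ezra and Feige [1]: two additive agents can both receive their AnyPrice share, a benchmark defined by a distribution over bundles. Our contribution is the observation that this idea proves the scheduling theorem in one step.

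Section 2 contains the averaging inequality. Section 3 proves the two-machine theorem and discusses the other two cases, and Section 4 concludes. Appendix A has the details for unit processing times. Appendix B recalls direct proofs of the three classical gaps that [4] rederives. We claim no novelty for the tree case or for the arguments in the appendices. No proof below depends on a cited result.

## 2 Averaging over configurations

An instance with $n\ge1$ jobs and $m$ machines is a matrix $P=(p_{j,i})\in(\mathbb N_+\cup\{\infty\})^{n\times m}$. Job $j$ is *allowed* on the machines in $\mathcal M_j:=\{i:p_{j,i}<\infty\}$, and we assume this set is nonempty. A *schedule* sends each job to an allowed machine. The *load* of a machine is the total processing time of its jobs, and $\mathrm{IP}(P)$ is the least possible maximum load, or *makespan*.

For a target $T\ge 0$, the *configurations* of machine $i$ are the members of

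$$
\mathcal C_i:=\Big\{C\subseteq[n]:\sum_{j\in C}p_{j,i}\le T\Big\}.
$$

The program $\mathrm{CLP}(P,T)$ asks for numbers $x_{i,C}\ge0$, for $i\in[m]$ and $C\in\mathcal C_i$, such that

$$
\sum_{C\in\mathcal C_i}x_{i,C}=1\qquad\text{for all } i\in[m], \tag{1}
$$

$$
\sum_{i\in[m]}\ \sum_{C\in\mathcal C_i:\,j\in C}x_{i,C}=1\qquad\text{for all } j\in[n]. \tag{2}
$$

We write $\mathrm{LP}(P)$ for the least integer $T$ at which a solution exists. A schedule gives a $0/1$ solution, so $\mathrm{LP}(P)\le\mathrm{IP}(P)$. To prove $\mathrm{IG}(P)=1$, it therefore suffices to find a schedule of makespan at most $\mathrm{LP}(P)$.

Given a solution $x$, call $C\in\mathcal C_i$ *used* on machine $i$ if $x_{i,C}>0$. By (1), every machine has a used configuration. For job weights $z\in\mathbb R^n$, write $z(C):=\sum_{j\in C}z_j$.

**Lemma 1.** *Let $x$ be a solution of $\mathrm{CLP}(P,T)$ and let $z\in\mathbb R^n$. For each machine $i$, let $C_i$ maximize $z(C)$ among the configurations used on $i$. Then*

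$$
z([n])\le z(C_1)+\dots+z(C_m).
$$

**Proof.** By (2) and then (1),

$$
z([n])=\sum_{i\in[m]}\sum_{C\in\mathcal C_i}x_{i,C}\,z(C)\le\sum_{i\in[m]}z(C_i).\qquad\blacksquare
$$

## 3 Restricted assignment and two unrelated machines

The *restricted assignment problem* $P|\mathcal M_j|C_{\max}$ consists of the instances with $p_{j,i}\in\{p_j,\infty\}$, where $p_j$ depends only on the job. General matrices form the unrelated problem $R|\mathcal M_j|C_{\max}$. We begin with two machines, where the proof covers both models.

**Theorem 2.** $\mathrm{IG}(R2|\mathcal M_j|C_{\max})=1$. *In particular,* $\mathrm{IG}(P2|\mathcal M_j|C_{\max})=1$.

**Proof.** Let $x$ be a solution of $\mathrm{CLP}(P,T)$ for $T=\mathrm{LP}(P)$. Put $z_j:=p_{j,2}$ if this is finite, and $z_j:=0$ otherwise. Take $C_1,C_2$ as in Lemma 1. Assign $C_1$ to machine 1, where its load is at most $T$, and assign all other jobs to machine 2.

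A job forbidden on machine 2 belongs to no configuration of that machine. By (1) and (2), it then belongs to every configuration used on machine 1, including $C_1$. Hence machine 2 receives only allowed jobs, and by Lemma 1 its load is

$$
z([n])-z(C_1)\le z(C_2)\le T.\qquad\blacksquare
$$

The second case in [4] has any number of machines and unit processing times.

**Theorem 3** ([4, Theorem 8]). $\mathrm{IG}(P|\mathcal M_j,p_j=1|C_{\max})=1$.

This is a form of the integrality of bipartite matching. It also follows from the network flow model of Lin and Li [10], or from the rounding of Lenstra, Shmoys and Tardos [9] in its strict form (see [11, Lemma 7]). Appendix A gives a proof from scratch. It uses the standard alternating paths, as do [4] and [5]. Applying Lemma 1 to the jobs on reachable machines replaces the passage to a sub-instance in [4].

The last case is *graph balancing on a tree*. The machines are the nodes of a tree, and each edge is one job $j$, allowed on its two endpoints with processing time $p_j$. Here the argument of [4] is already direct. Choose a root and give each job to its endpoint farther from the root, so that no machine gets two jobs. By (2), every job lies in a configuration at $T=\mathrm{LP}(P)$, so the makespan $\max_j p_j$ is at most $\mathrm{LP}(P)$. This proves the following.

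**Proposition 4** ([4, Proposition 9]). *Every graph balancing instance on a tree has gap $1$.*

Table 1 collects the three arguments.

| Case | Schedule | Why the makespan is at most $T=\mathrm{LP}(P)$ |
|---|---|---|
| Two machines | $C_1$ and its complement | Lemma 1 with the times on machine 2 |
| Unit times | Least total load in excess of $T$ | Lemma 1 with $0/1$ weights |
| Tree | Edges directed away from a root | Every job lies in a configuration |

**Table 1.** The three cases of gap 1.

## 4 Conclusion and open problems

On two machines, every solution of the configuration LP uses a configuration whose complement fits on the other machine. One scan of the support finds it. The rounding does not use integrality of the data, so it applies equally to positive real processing times and any feasible real target.

The argument stops at two machines because the complement of $C_1$ must have a single destination. With three machines it has to be split again, and the instances of [8] show that a loss can be unavoidable. We do not know the exact gap for three machines, in either the restricted or the unrelated model.

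## A Unit processing times

**Theorem 3.** $\mathrm{IG}(P|\mathcal M_j,p_j=1|C_{\max})=1$.

**Proof.** Let $T=\mathrm{LP}(P)$, which is an integer. Choose a schedule whose loads $L_i$ minimize the excess $\sum_i\max\{0,L_i-T\}$, and suppose that $L_a>T$ for some machine $a$. Draw an arc $i\to i'$ whenever some job placed on $i$ is allowed on $i'$. Let $I$ be the set of machines reachable from $a$, including $a$, and let $J$ be the set of jobs placed on them.

Every $b\in I$ has $L_b\ge T$. Otherwise, move one job along each arc of a simple path from $a$ to $b$. This lowers $L_a$ by one, raises $L_b$ to at most $T$, and leaves all other loads unchanged, so the excess drops. Since also $L_a>T$, we obtain $|J|>T|I|$.

No arc leaves $I$, so no job of $J$ is allowed outside $I$. Apply Lemma 1 to any solution of $\mathrm{CLP}(P,T)$, with $z$ the indicator vector of $J$. Then $z(C_i)\le T$ for $i\in I$ and $z(C_i)=0$ for $i\notin I$. Hence $|J|\le T|I|$, a contradiction. $\blacksquare$

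## B Three classical gaps

Theorems 4–6 of [4] recover known gaps of natural relaxations. We recall the standard direct arguments. In each subsection, $\mathrm{LP}$ refers to the relaxation described there and $\mathrm{IP}$ to its version with $0/1$ variables $x$.

### B.1 Weighted vertex cover

For a graph with at least one edge and positive node weights, the relaxation minimizes $\sum_v w_vx_v$ over $x\in[0,1]^V$ with $x_u+x_v\ge1$ on every edge $uv$.

**Theorem 5.** *The gap is $2$.*

**Proof** (see [6]). For an optimal $x$, the set $\{v:x_v\ge\frac12\}$ is a cover of weight at most $2\,\mathrm{LP}$. On $K_n$ with unit weights, $\mathrm{IP}=n-1$ and $\mathrm{LP}\le n/2$. Let $n\to\infty$. $\blacksquare$

### B.2 Multi-knapsack

Items have positive integer profits $p_j$ and weights $w_j$, and the $m$ knapsacks have positive integer capacities $c_i$. As in [4], each item fits in some knapsack. The relaxation maximizes $\sum_{j,i}p_jx_{j,i}$ subject to $x\ge0$, $\sum_i x_{j,i}\le1$ and $\sum_j w_jx_{j,i}\le c_i$. Here the gap is $\mathrm{LP}/\mathrm{IP}$.

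**Theorem 6.** *The gap for $m$ knapsacks is $m+1$.*

**Proof** (see [3, 13]). Starting at $0$, lay the items end to end as half-open intervals of lengths $w_j$, in nonincreasing order of $p_j/w_j$. Likewise lay out the knapsacks as intervals of lengths $c_i$, covering $[0,B)$ with $B=\sum_i c_i$. A fractional solution takes total weight at most $B$, and $[0,B)$ contains the most profitable units of weight. So $\mathrm{LP}$ is at most the total profit of the items meeting $[0,B)$.

Those lying within a single knapsack interval form a feasible packing, of profit at most $\mathrm{IP}$. Each of the others has the right endpoint of a knapsack in its interior. There are thus at most $m$ others, and each has profit at most $\mathrm{IP}$ because it can be packed alone. Hence $\mathrm{LP}\le(m+1)\,\mathrm{IP}$.

For the lower bound, take $m+1$ items of profit $1$ and weight $K\ge2$, with $c_1=2K-1$ and $c_i=K-1$ for $i>1$. Then $\mathrm{IP}=1$. The solution $x_{j,i}=c_i/((m+1)K)$ is feasible and has profit $m+1-m/K$. Let $K\to\infty$. $\blacksquare$

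### B.3 Unrelated machine scheduling

The relaxation has variables $x_{j,i}\ge0$ for $i\in\mathcal M_j$. It minimizes a real number $T$ subject to $\sum_i x_{j,i}=1$ and $\sum_j p_{j,i}x_{j,i}\le T$, with all sums over allowed pairs.

**Theorem 7.** *The gap is $m$, both for exactly $m$ machines and for at most $m$ machines, with or without assignment restrictions.*

**Proof** (folklore). Send each job to its fastest machine. For an optimal fractional solution $x$, this gives

$$
\mathrm{IP}\le\sum_j\min_i p_{j,i}\le\sum_{j,i}p_{j,i}x_{j,i}\le m\,\mathrm{LP}.
$$

A single job of length $1$ on each of $m$ machines has $\mathrm{IP}=1$ and $\mathrm{LP}=1/m$. $\blacksquare$
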